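# One Formula for Optimal Private and Robust Kernel Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a factor $\sqrt{\log N}$, the minimax separation rate of two-sample, independence and goodness-of-fit testing under differential privacy and adversarial data corruption, for every kernel whose mean embedding exists. We assume fixed error probabilities and densities bounded with respect to a known, but otherwise arbitrary, reference distribution. One variational formula covers the three frameworks and both constraints, with constants independent of the kernel, the reference and the dimension. It extends beyond MMD, HSIC and KSD to mean embeddings into any Banach space of cotype 2, which include discrete total variation and the sliced 1-Wasserstein distance. For Sobolev alternatives on the unit cube, we obtain the robust and private $L^2$ rates up to constants when $s>d/4$, and up to $(\log N)^{1/4}$ otherwise. The results are information-theoretic: our tests are not computationally efficient.

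---

Schrab (2025) gathers the known power guarantees of tests based on the Maximum Mean Discrepancy (MMD), the Hilbert–Schmidt Independence Criterion (HSIC) and the Kernel Stein Discrepancy (KSD). Under privacy and corruption, that account is incomplete. The kernel rate $N^{-1/2}+r/N$ for $r$ corruptions depends on the kernel only through its supremum. The private $L^2$ rates have no matching lower bounds, the robust $L^2$ rates are unknown, and the goodness-of-fit case is left open. Where two-sample and independence rates are both available they coincide, each being obtained by its own calculation.

These gaps are instances of one question. Given a kernel and a distribution, what is the smallest departure that a private or robust test can detect, and does the answer depend on the framework? For bounded densities we answer it up to a factor $\sqrt{\log N}$. Only two kinds of alternatives matter: perturbations of small mass, and Gaussian perturbations whose covariance is small in an explicit norm. All other alternatives are detected by a test built from quadratic statistics. This remains true for a large family of metrics that do not come from a kernel.

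Section 1 introduces the frameworks and discrepancies, and Section 2 the constraints. Section 3 states the general formula and its version for pooled kernels, and discusses earlier work. Sections 4 and 5 evaluate the rates in a kernel metric and in the $L^2$ metric. Section 6 lists open problems, and Appendix A contains all the proofs.

We write $a\lesssim b$ for $a\le Cb$, with the dependence of $C$ specified in each statement, and $a\asymp b$ if also $b\lesssim a$. Throughout, $\ell_N=\log(eN)$.

| Separation | Lower bound on the rate | Gap to the upper bound |
|---|---|---|
| Any discrepancy of cotype 2 | $\rho_{\rm L}(N,\tau)+\rho_{\rm G}(N,\tau)$ | $\ell_N^{1/2}$ |
| Gaussian MMD on $\{\pm1\}^d$, bandwidth $\sqrt d$ | $\min\Big\{\frac1{\sqrt d},\frac{N^{-1/2}+\tau^{1/2}N^{-3/4}}{d^{1/4}}\Big\}+\frac{\tau}{N\sqrt d}$ | $\ell_N^{1/2}$ |
| $L^2$, Sobolev on $[0,1]^d$, $s>d/4$ | $N^{-\frac{2s}{4s+d}}+(\tau/N)^{\max\{\frac12,\frac{2s}{2s+d}\}}$ | constant |
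| $L^2$, Sobolev on $[0,1]^d$, $s\le d/4$ | previous line $+\,(\tau/N^{3/2})^{\frac{2s}{4s+d}}+(\tau/N^2)^{\frac{s}{2s+d}}$ | $\ell_N^{1/4}$ |

**Table 1.** Separation rates for bounded densities and fixed error probabilities, under $r$ corruptions and $(\varepsilon,\delta)$-differential privacy, with $\tau=\max\{1,r,1/(\varepsilon+\delta)\}\le N$.

## 1 Hypothesis testing

**Reference distribution.** Let $\mu$ be a known probability measure on a standard Borel space $\mathcal X$, and let $M\ge2$. Densities and $L^p$ norms are taken with respect to $\mu$ or $\mu\otimes\mu$ unless stated otherwise. In each framework, the null hypothesis says that a function $f$, called the *departure*, is zero.

**Two-sample testing.** We observe two independent samples of $N$ i.i.d. points, with unknown densities $p,q\le M$. The departure is $f=p-q$.

**Independence testing.** Here $\mathcal X$ is a product space and $\mu=\mu_1\otimes\mu_2$. We observe $N$ i.i.d. pairs with unknown density $p\le M$ and marginals $p_1,p_2$. The departure is $f=p-p_1\otimes p_2$.

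**Goodness-of-fit testing.** The model is $\mu$. We observe $N$ i.i.d. points with density $q\le M$, and the departure is $f=q-1$. The test may use $\mu$ itself, and not only its score.

**Discrepancies.** Let $\varphi$ be a Bochner $\mu$-integrable map from $\mathcal X$ to a separable Banach space $\mathcal B$. For bounded $f$, set
$$
\mathrm{Disc}(f)=\Big\|\int\varphi f\,d\mu\Big\|_{\mathcal B}.
$$
We assume that $\mathcal B$ has (Gaussian) cotype 2 with constant $\kappa\ge1$. This means that
$$
\sum_j\|y_j\|_{\mathcal B}^2\le\kappa^2\,\mathbb E\Big\|\sum_j\gamma_jy_j\Big\|_{\mathcal B}^2\tag{1}
$$
for every finite family $(y_j)$, where the $\gamma_j$ are independent standard Gaussians. Hilbert spaces have $\kappa=1$. The spaces $L^p$ with $1\le p\le2$ have $\kappa\le\sqrt{\pi/2}$.

**Examples.** Take for $\varphi$ the feature map of a measurable kernel $k$ with separable feature space and $\int\sqrt{k(x,x)}\,d\mu<\infty$. Then $\mathrm{Disc}$ is the MMD. A product kernel gives the HSIC, and a Stein kernel for $\mu$ gives the KSD. None of these kernels needs to be bounded.

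On a countable set, $\varphi(x)=e_x\in\ell^p$ gives the $\ell^p$ distances for $1\le p\le2$, including total variation. If $\mu$ has a first moment on $\mathbb R^d$, the $L^1$-valued map $\varphi(x)(\theta,t)=\mathbf 1\{\langle\theta,x\rangle\le t\}-\mathbf 1\{0\le t\}$ gives the sliced 1-Wasserstein distance.

**Centring.** Let $\Pi=I-\mathbb E_\mu$ in the two-sample and goodness-of-fit frameworks, and $\Pi=(I-\mathbb E_{\mu_1})(I-\mathbb E_{\mu_2})$ in the independence framework. Every departure satisfies $\Pi f=f$, so replacing $\varphi$ by $\Pi\varphi$ does not change the testing problem. We call $\varphi$ *centred* if $\Pi\varphi=\varphi$. In that case $\mathrm{Disc}(\Pi f)=\mathrm{Disc}(f)$ for all bounded $f$.

## 2 Testing constraints: privacy & robustness

We identify a test with its rejection probability $T(z)\in[0,1]$ on the dataset $z$, and write $d_{\rm H}$ for the Hamming distance between datasets. The errors $\alpha,\beta\in(0,1/10]$ are fixed.

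**Differential privacy.** For $\varepsilon\in(0,\infty]$ and $\delta\in[0,1)$, the test is $(\varepsilon,\delta)$-differentially private if
$$
T(z)\le e^\varepsilon T(z')+\delta\qquad\text{and}\qquad1-T(z)\le e^\varepsilon\big(1-T(z')\big)+\delta
$$
whenever $d_{\rm H}(z,z')=1$. The value $\varepsilon=\infty$ means that privacy is not required.

**Robustness to data corruption.** An adversary who sees the data $Z$ may replace $r$ observations by arbitrary points. The test is $r$-robust with level $\alpha$ if
$$
\mathbb E\sup_{d_{\rm H}(Z,z')\le r}T(z')\le\alpha
$$
under every null distribution of Section 1. It *detects* an alternative if $\mathbb E\inf_{d_{\rm H}(Z,z')\le r}T(z')\ge1-\beta$ under that alternative. These extrema are universally measurable, so the expectations are well defined.

**Minimax rate.** A test is *valid* if it is $(\varepsilon,\delta)$-differentially private and $r$-robust with level $\alpha$. The minimax rate $\rho^\star$ is the infimum of the $\rho>0$ for which some valid test detects all alternatives with $\mathrm{Disc}(f)\ge\rho$. The two constraints enter our results only through the *budget*
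$$
\tau=\max\Big\{1,\ r,\ \frac1{\varepsilon+\delta}\Big\}.
$$
Unconstrained testing corresponds to $\tau=1$. The privacy parameter $\xi=\varepsilon+\log(1/(1-\delta))$ of Schrab (2025) satisfies $\min\{1,\xi\}\asymp\min\{1,\varepsilon+\delta\}$.

## 3 Uniform power against alternatives separated in a discrepancy of cotype 2

**Localised alternatives.** A departure of total mass $\tau/N$ affects about $\tau$ observations, and these can be hidden. The largest discrepancy of this kind is
$$
\rho_{\rm L}(N,\tau)=\sup\big\{\mathrm{Disc}(v):\ \|v\|_\infty\le1,\ \|v\|_1\le\tau/N\big\}.
$$

**Gaussian alternatives.** For a symmetric function $A$ on $\mathcal X\times\mathcal X$, define
$$
\mathrm{cost}_{N,\tau}(A)=\inf\Big\{N\|A_1\|_2+\frac{N^2}{\tau}\|A_2\|_1+\frac{N^{3/2}}{\tau}\int\|A_3(x,\cdot)\|_2\,d\mu(x)\Big\},\tag{2}
$$
where the infimum is over all decompositions $A=A_1+A_2+A_3+A_3^\top$. Think of $A$ as the covariance of a random departure. The part $A_1$ is lost in sampling noise, $A_2$ can be erased by changing a few pairs of observations, and $A_3$ can be erased by changing observations one at a time. Set
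$$
\rho_{\rm G}(N,\tau)^2=\sup\ \mathbb E\,\mathrm{Disc}(g)^2.
$$
The supremum is over centred Gaussian processes $g$ that are constant on the cells of a finite partition, and whose covariance $A$ satisfies $\sup_xA(x,x)\le1$ and $\mathrm{cost}_{N,\tau}(A)\le1$.

Both quantities are nondecreasing in $\tau$. Rescaling $v$ and $g$ shows that, for $a,b\ge1$,
$$
\rho_{\rm L}(N/a,b\tau)\le ab\,\rho_{\rm L}(N,\tau),\qquad\rho_{\rm G}(N/a,b\tau)\le a\sqrt b\,\rho_{\rm G}(N,\tau).\tag{3}
$$

**Theorem 1 (minimax rate).** *Consider any of the three frameworks, with densities bounded by $M$ with respect to $\mu$. Let $\varphi$ be centred, with values in a space of cotype 2 with constant $\kappa$. For all $N$, $r$, $\varepsilon$ and $\delta$,*
$$
c\,\Big(\rho_{\rm L}(N,\tau)+\kappa^{-1/2}\rho_{\rm G}(N,\tau)\Big)\ \le\ \rho^\star\ \le\ C\,\Big(\rho_{\rm L}(N,\tau)+\kappa\,\rho_{\rm G}(N,\tau\ell_N)\Big),
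$$
*where $c>0$ is absolute and $C$ depends only on $M,\alpha,\beta$.*

By (3), the two sides differ by at most a constant times $\kappa^{3/2}\sqrt{\ell_N}$. The logarithm only inflates the budget in the Gaussian term. It disappears whenever $\rho_{\rm G}(N,\tau\ell_N)\lesssim\rho_{\rm L}(N,\tau)+\rho_{\rm G}(N,\tau)$.

**Equivalence of frameworks.** The formula does not refer to the framework. Up to the factor above, private or robust two-sample testing is therefore no harder than goodness-of-fit testing with the same discrepancy. Independence testing has that same rate when $\varphi$ is centred in each variable. Likewise, $(\varepsilon,\delta)$-privacy has the same price as $1/(\varepsilon+\delta)$ corruptions.

Some restriction on the densities is needed. For unrestricted distributions on $k$ points and constant total variation separation, two-sample testing needs order $k^{2/3}$ observations, while goodness-of-fit testing needs order $k^{1/2}$ (Chan et al., 2014; Valiant and Valiant, 2017).

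**Test construction.** By duality, $\mathrm{Disc}^2$ is dominated by a quadratic form with controlled rows, up to an error of order $\kappa^2\rho_{\rm G}^2$ (Lemma 6). We split this form into a positive definite kernel and a kernel of small operator norm. The test rejects when the data are far, in Hamming distance, from the datasets on which both quadratic statistics behave as under the null. In this sense, quadratic statistics suffice for every discrepancy of cotype 2.

**Kernel pooling.** The upper bound is the case $J=1$ of the following result, which does not require centring.

**Theorem 2 (pooling).** *In any of the three frameworks, with densities bounded by $M$, consider $J$ discrepancies $\mathrm{Disc}_j$ with cotype constants $\kappa_j$ and associated quantities $\rho_{{\rm L},j},\rho_{{\rm G},j}$. There is one valid test that detects every alternative satisfying, for some $j\le J$,*
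$$
\mathrm{Disc}_j(f)>C\log(eJ)\,\Big(\rho_{{\rm L},j}(N,\tau)+\kappa_j\,\rho_{{\rm G},j}(N,\tau\ell_N)\Big),
$$
*where $C$ depends only on $M,\alpha,\beta$.*

Each kernel is thus normalised by its own detection threshold, and the privacy budget is not divided among the kernels. Schrab (2025) asks for private pooling with this last property.

**Earlier work.** Kim and Schrab (2023) and Schrab and Kim (2025) established the rate $N^{-1/2}+\tau/N$ for bounded kernels. Their tests are practical and need no reference distribution, but the rate does not reflect the spectrum of the kernel.

Finer results under constraints have been obtained one metric at a time. They cover total variation on finite sets (Acharya et al., 2018, 2021), $L^1$ separation of smooth densities (Kim, 2026) and Wasserstein distances (Lee et al., 2026). They also cover Gaussian means in the Euclidean norm (Narayanan, 2022; Canonne et al., 2023; Li and Neykov, 2026).

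Without constraints, rates that depend on the null are known in several metrics (Valiant and Valiant, 2017; Balakrishnan and Wasserman, 2019). The Hilbert–Schmidt scale in the first term of (2) is familiar from heteroscedastic Gaussian testing (Laurent et al., 2012). Gerber and Polyanskiy (2024) observed that the two-sample and goodness-of-fit complexities agree for several regular classes. For general integral probability metrics, Bun et al. (2026) characterise identity testing up to a quadratic gap. We know of no earlier characterisation under privacy or corruption that holds for all kernels.

**Ideas from elsewhere.** Lemma 6 is a domination argument in the style of Grothendieck and Maurey (see Pisier, 1986). The sine transform of a Gaussian process is reminiscent of Krivine (1979). Lemma 7(a) uses the PAC-Bayesian margin argument of Langford and Shawe-Taylor (2002). Obtaining privacy from the distance to a robust acceptance region follows Hopkins et al. (2023) and Asi et al. (2023). The coupling bound for localised alternatives is that of Acharya et al. (2018).

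## 4 Uniform power against alternatives separated in kernel metric

**General kernels.** For a kernel $k$, we have $\mathbb E\,\mathrm{Disc}(g)^2=\iint kA\,d\mu\,d\mu$. On a finite domain, $\rho_{\rm G}^2$ is therefore the value of a semidefinite program. Hölder's inequality gives
$$
\rho_{\rm G}^2\le\frac{\|k\|_2}{N}+\frac{\tau\|k\|_\infty}{N^2}+\frac{2\tau\sup_x\|k(x,\cdot)\|_2}{N^{3/2}},\qquad
\rho_{\rm L}^2\le\min\Big\{\frac{\tau^2\|k\|_\infty}{N^2},\ \frac{\tau\|k\|_{\rm op}}N\Big\},\tag{4}
$$
where $\|k\|_{\rm op}$ is the norm of the integral operator on $L^2(\mu)$. Bounding all these norms by $\|k\|_\infty$ gives the known rate $N^{-1/2}+\tau/N$. The true rate can be much smaller, and can have a different shape.

**Corollary 3 (Gaussian kernel in high dimension).** *Let $\mu$ be uniform on $\{\pm1\}^d$, let $k(x,y)=\exp(-|x-y|^2/(2d))$, and let $\tau\le N$. Set*
$$
\rho_0=\min\Big\{\frac1{\sqrt d},\ \frac1{N^{1/2}d^{1/4}}+\frac{\tau^{1/2}}{N^{3/4}d^{1/4}}\Big\}+\frac{\tau}{N\sqrt d}.
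$$
*For two-sample and goodness-of-fit testing with densities bounded by $M$, the minimax MMD rate satisfies $\rho_0\lesssim\rho^\star\lesssim\sqrt{\ell_N}\,\rho_0$, with constants depending only on $M,\alpha,\beta$.*

For $d\le N$ and $\sqrt N\le\tau\le\sqrt{Nd}$, the rate grows like $\sqrt\tau$. This regime is known in Gaussian mean testing (Narayanan, 2022; Canonne et al., 2023), and it is absent from the general kernel guarantee. For larger $\tau$, that guarantee is too large by a factor $\sqrt d$, up to the logarithm.

## 5 Uniform power against alternatives separated in L2 metric

Let $\mu$ be uniform on $[0,1]^d$, where $d$ is the total dimension in the independence framework. As in Schrab (2025), only the departure is assumed to be smooth. Extended by zero to $\mathbb R^d$, it satisfies
$$
\int_{\mathbb R^d}|\omega|^{2s}\,|\widehat f(\omega)|^2\,d\omega\le(2\pi)^d.\tag{5}
$$
Let $\rho^\star_{L^2}$ be the minimax rate for $\|f\|_2$ over such alternatives, and set
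$$
\rho_s(\tau')=N^{-\frac{2s}{4s+d}}+\Big(\frac\tau N\Big)^{\max\{\frac12,\frac{2s}{2s+d}\}}+\Big(\frac{\tau'}{N^{3/2}}\Big)^{\frac{2s}{4s+d}}+\Big(\frac{\tau'}{N^2}\Big)^{\frac s{2s+d}}.
$$

**Corollary 4 (robust and private $L^2$ rates).** *Let $s>0$ and $\tau\le N$. In each of the three frameworks, with densities on $[0,1]^d$ bounded by $M$,*
$$
\rho_s(\tau)\ \lesssim\ \rho^\star_{L^2}\ \lesssim\ \rho_s(\tau\ell_N),
$$
*with constants depending only on $s,d,M,\alpha,\beta$. If $s>d/4$, then*
$$
\rho^\star_{L^2}\asymp N^{-\frac{2s}{4s+d}}+(\tau/N)^{\max\{\frac12,\frac{2s}{2s+d}\}}.
$$
*A single valid test that does not depend on $s$ attains the upper bound up to a further factor $\log(e\ell_N)$.*

This answers the questions of Schrab (2025) on $L^2$ rates under corruption and under privacy, on the cube and at fixed error probabilities. The answer is sharp for $s>d/4$, and sharp up to $\ell_N^{1/4}$ otherwise. In particular, for $s>d/4$, the mid-privacy rate $(N^{3/2}\xi)^{-s/(2s+d)}$ of Kim and Schrab (2023) is polynomially slower than the minimax rate in the interior of its regime.

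## 6 Open problems for future work

1. Removing the factor $\ell_N$ from Theorem 1, and finding the sharp dependence on $\alpha$ and $\beta$.
2. Attaining these rates in polynomial time. Our test searches over subsets of the sample.
3. Attaining them without knowledge of $\mu$, or with access to its score only.
4. Deciding whether the three frameworks remain equivalent under privacy and corruption without the cotype assumption. We do not prove this. For $\ell^p$ norms with $p>2$, the standard optimal tests are not quadratic even without constraints (Ingster and Suslina, 2003).

## A Proofs

The appendix is organised as follows.

- A.1: domination by a quadratic form.
- A.2: typical samples.
- A.3: the upper bounds (Theorem 2 and half of Theorem 1).
- A.4: the lower bound of Theorem 1.
- A.5: Corollary 3.
- A.6: Corollary 4.

We use two properties of (2). First, $\mathrm{cost}$ is a norm that is monotone in $|A|$: if $A'=wA$ with $w$ symmetric and $|w|\le1$, multiply a decomposition of $A$ by $w$. Second, a conditional expectation in either variable contracts each of the three norms in (2). Since $\Pi$ is a signed sum of at most four conditional expectations,
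$$
\mathrm{cost}\big((\Pi\otimes\Pi)A\big)\le16\,\mathrm{cost}(A).\tag{6}
$$

### A.1 Proof of domination by a quadratic form

**Lemma 5.** *Let $f$ be a square-integrable random function, constant on the cells of a fixed finite partition, and let $A(x,y)=\mathbb Ef(x)f(y)$. Then*
$$
\mathbb E\,\mathrm{Disc}(f)^2\le\kappa^2\rho_{\rm G}(N,\tau)^2\max\Big\{\sup_xA(x,x),\ \mathrm{cost}_{N,\tau}(A)\Big\}.
$$

**Proof.** The pair $(A,\mathbb E\,\mathrm{Disc}(f)^2)$ is the mean of a finite-dimensional random vector, so it lies in the convex hull of the range of that vector. We may thus assume that $f$ takes finitely many values $f_j$, with probabilities $p_j$. The process $g=\sum_j\sqrt{p_j}\,\gamma_jf_j$ has covariance $A$, and (1) gives $\mathbb E\,\mathrm{Disc}(f)^2\le\kappa^2\,\mathbb E\,\mathrm{Disc}(g)^2$. Rescale $g$ and use the definition of $\rho_{\rm G}$. ∎

Until the end of A.2, the set $\mathcal X$ is finite and $\mu$ has full support. Fix integers $n\ge2$ and $R\ge1$, and put
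$$
\nu=n\mu,\qquad\ell=\log(en),\qquad\Lambda=R\ell.
$$
In A.1–A.3, the notation $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for functions refers to $L^2(\nu)$. Kernels act as integral operators with respect to $\nu$.

**Lemma 6.** *There is a symmetric kernel $B$ with $|B|\le1$, $\sup_x\|B(x,\cdot)\|\le1$ and $\|B\|_{\rm HS}\le\Lambda$ such that, for all $f$,*
$$
\mathrm{Disc}(f)^2\le\kappa^2\rho_{\rm G}(n,\Lambda)^2\Big(\|f\|_\infty^2+\frac{\langle f,Bf\rangle}{\Lambda}\Big).\tag{7}
$$

**Proof.** Let $G=\kappa^2\rho_{\rm G}(n,\Lambda)^2$. If $G=0$, then $\mathrm{Disc}$ vanishes and we take $B=0$.

Otherwise, let $\mathcal D$ be the compact convex set of symmetric $\tilde B$ satisfying $\iint\tilde BA\,d\mu\,d\mu\le G\,\mathrm{cost}_{n,\Lambda}(A)$ for all symmetric $A$. Consider any distribution of $f$ on the cube $[-1,1]^{\mathcal X}$, with second moment $A$. By Lemma 5 and norm duality,
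$$
\mathbb E\,\mathrm{Disc}(f)^2\le G+G\,\mathrm{cost}_{n,\Lambda}(A)=G+\max_{\tilde B\in\mathcal D}\ \mathbb E\iint\tilde B(x,y)f(x)f(y)\,d\mu\,d\mu.
$$
The minimax theorem gives one $\tilde B\in\mathcal D$ for which $\mathrm{Disc}(f)^2\le G+\iint\tilde B(x,y)f(x)f(y)\,d\mu\,d\mu$ on the whole cube.

Testing the definition of $\mathcal D$ against each of the three types of terms in (2) yields
$$
\|\tilde B\|_{L^2(\mu\otimes\mu)}\le nG,\qquad|\tilde B|\le n^2G/\Lambda,\qquad\|\tilde B(x,\cdot)\|_{L^2(\mu)}\le n^{3/2}G/\Lambda.
$$
Take $B=\Lambda\tilde B/(n^2G)$, and extend from the cube to all $f$ by homogeneity. ∎

**Spectral splitting.** Write $B=\sum_j\lambda_j\,e_j\otimes e_j$ with $(e_j)$ orthonormal in $L^2(\nu)$, and define
$$
B_1=\sum_{|\lambda_j|\le1}\lambda_j\,e_j\otimes e_j,\qquad B_2=\sum_j\min\{|\lambda_j|,\lambda_j^2\}\,e_j\otimes e_j.
$$
Then
$$
B\preceq B_1+B_2,\qquad B_1^2\preceq B_2,\qquad\|B_1\|_{\rm op}\le1.\tag{8}
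$$
The row bound in Lemma 6 reads $\sum_j\lambda_j^2e_j(x)^2\le1$. It implies $B_2(x,x)\le1$ and, by Cauchy–Schwarz, $|B-B_1|\le1$. Hence both $B_1$ and $B_2$ have entries bounded by $2$, rows of norm at most $1$, and Hilbert–Schmidt norm at most $\Lambda$.

We factorise $B_2(x,y)=\psi(x)\cdot\psi(y)$, with Euclidean vectors of length $|\psi(x)|\le1$. We put $\Psi v=\int\psi v\,d\nu$, so that $|\Psi v|^2=\langle v,B_2v\rangle$. Finally, let
$$
\mathcal V=\Big\{v:\ \|v\|_\infty\le1,\ \int|v|\,d\nu\le R\Big\}.
$$

### A.2 Proof of the properties of typical samples

A *labelled sample with parameters $(m,f)$* consists of $n$ i.i.d. pairs $(X_i,\sigma_i)\in\mathcal X\times\{\pm1\}$, where $X_i$ has $\mu$-density $m\le M$ and $m(x)\,\mathbb E[\sigma_i\mid X_i=x]=f(x)$. For every function $u$,
$$
\mathbb E\sum_i\sigma_iu(X_i)=\langle u,f\rangle,\qquad\mathbb E\sum_iu(X_i)^2\le M\|u\|^2.
$$
Write $\psi_i=\psi(X_i)$ and $W=\sum_i\sigma_i\psi_i-\Psi f$. In this subsection, constants depend only on $M$.

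**Lemma 7.** *Fix a vector $y_0$. With probability at least $9/10$, the following hold simultaneously for all $S\subset\{1,\dots,n\}$ with $|S|\le R$.*

*(a) $\sum_{i\in S}\sigma_i\psi_i=\Psi v+e$ for some $v\in16M\mathcal V$ and some $e$ with $|e|\le C\sqrt\Lambda$.*

*(b) $\max_i|W\cdot\psi_i|\le C\ell$, and $|W\cdot\Psi v|\le C\Lambda$ for all $v\in\mathcal V$.*

*(c) $\big||W|^2-\sum_i|\psi_i|^2\big|\le C\Lambda$, and $|W\cdot y_0|\le C\sqrt\Lambda\,|y_0|$.*

*(d) $\big|\sum_{i\ne j;\ i,j\notin S}\sigma_i\sigma_jB_1(X_i,X_j)-(1-\frac1n)\langle f,B_1f\rangle\big|\le C\big(\Lambda+\|B_1f\|^2\big)$.*

**Proof.** We intersect a bounded number of events. Each has probability as close to one as we wish when $C$ is large.

*Part (a).* The support function of $\Psi\mathcal V$ is
$$
h(u)=\int_0^\infty\min\big\{R,\ \nu(|u\cdot\psi|>t)\big\}\,dt.
$$
For $j\ge0$, let $t_j=2^{-j}$, $b_j=64\ell/t_j^2$ and $F_j(\theta,x)=\mathbf 1\{|\theta\cdot\psi(x)|>3t_j/4\}$. For each $\theta$, the variable
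$$
Q_j(\theta)=\sum_iF_j(\theta,X_i)-2M\int F_j(\theta,x)\,d\nu(x)
$$
satisfies $\mathbb Ee^{Q_j(\theta)}\le1$. By Markov's inequality, with probability at least $0.99$,
$$
\mathbb E_{\theta\sim\mathcal N(0,I/b_j)}\,e^{Q_j(\theta)}\le200\cdot2^j\quad\text{for all }j.
$$
On this event, the Donsker–Varadhan inequality gives, for all $j$ and all unit vectors $u$,
$$
\mathbb E_{\theta\sim\mathcal N(u,I/b_j)}\,Q_j(\theta)\le b_j/2+\log(200\cdot2^j)\le C\ell/t_j^2.
$$
Under this last Gaussian law, the event $|(\theta-u)\cdot\psi(x)|>t_j/4$ has probability at most $2e^{-2\ell}\le1/(2n)$. Therefore
$$
\tfrac12\#\{i:|u\cdot\psi_i|>t_j\}\le2M\Big(\nu\big(|u\cdot\psi|>t_j/2\big)+\tfrac12\Big)+C\ell/t_j^2.
$$
For $t<1$, choose $t_j\in(t/2,t]$. For $t\ge1$, no index has $|u\cdot\psi_i|>t$. In both cases,
$$
\#\{i:|u\cdot\psi_i|>t\}\le4M\,\nu\big(|u\cdot\psi|>t/4\big)+C\ell/t^2.
$$
Take the minimum with $R$ and integrate over $t$. This gives
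$$
\sum_{i\in S}|u\cdot\psi_i|\le16M\,h(u)+2\sqrt{C\ell R}.
$$
The right side is the support function of the sum of $16M\Psi\mathcal V$ and a ball of radius $2\sqrt{C\Lambda}$. Part (a) follows by separation.

*Part (b).* For $a\in\{1,2\}$, set
$$
D^a(x)=\sum_j\Big(\sigma_jB_a(x,X_j)-\tfrac1n(B_af)(x)\Big).
$$
Let $D^a_i$ be the same sum at $x=X_i$, with the term $j=i$ omitted. The summands are independent, centred and bounded by $4$, and their total variance is at most $M$. Hence $\mathbb Ee^{|D^a(x)|/4}\le2e^{M/16}$. The same bound holds for $D^a_i$, conditionally on $X_i$. By Markov's inequality, we may assume
$$
\max_i|D_i^a|\le C\ell,\qquad\int e^{|D^a|/4}\,d\nu\le Cn.\tag{9}
$$
Now $W\cdot\psi(x)=D^2(x)$, and $W\cdot\psi_i$ differs from $D^2_i$ by at most $2$. For $v\in\mathcal V$,
$$
|W\cdot\Psi v|\le4\ell R+\int\big(|D^2|-4\ell\big)_+\,d\nu\le4\Lambda+4e^{-\ell}\int e^{|D^2|/4}\,d\nu\le C\Lambda.
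$$

*Part (c).* For any fixed $y$, we have $\mathbb E(W\cdot y)^2\le M\|B_2\|_{\rm op}|y|^2\le M\Lambda|y|^2$. This gives the second claim.

For the first, let $w=\Psi f/n$, and note that $n|w|^2=\langle f,B_2f\rangle/n\le M^2\Lambda$. Expanding the square,
$$
|W|^2-\sum_i|\psi_i|^2=\sum_{i\ne j}(\sigma_i\psi_i-w)\cdot(\sigma_j\psi_j-w)-2\,W\cdot w-n|w|^2.
$$
The first term on the right has second moment at most $2M^2\|B_2\|_{\rm HS}^2\le2M^2\Lambda^2$. The variable $W\cdot w$ has second moment at most $M^3\Lambda^2$. Chebyshev's inequality concludes.

*Part (d).* Let $\mathbf B$ be the $n\times n$ matrix with zero diagonal and off-diagonal entries $B_1(X_i,X_j)$. We first show that
$$
\mathbb E\|\mathbf B\|_{\rm op}\le C\ell.\tag{10}
$$
We use the inequality of Rudelson (1999), combined with symmetrisation, in the following standard form. For at most $n$ independent bounded random vectors $y_i$ in a Euclidean space,
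$$
\mathbb E\Big\|\sum_iy_i\otimes y_i\Big\|_{\rm op}\le2\Big\|\sum_i\mathbb E\,y_i\otimes y_i\Big\|_{\rm op}+C\ell\,\mathbb E\max_i|y_i|^2.\tag{11}
$$
The ambient dimension does not appear because the vectors span a space of dimension at most $n$.

The matrix $\mathbf B$ is four times the average, over all subsets $I$, of its restrictions to $I\times I^c$. It suffices to bound one such block. Apply (11) to the vectors $B_1(\cdot,X_j)\in L^2(\nu)$, $j\in I^c$. They have norm at most $1$, and their second moments sum to at most $MB_1^2\preceq M\cdot\mathrm{Id}$. Their Gram matrix $\Gamma$ thus satisfies $\mathbb E\|\Gamma\|_{\rm op}\le C\ell$.

Conditionally on $(X_j)_{j\in I^c}$, the rows $y_i=(B_1(X_i,X_j))_{j\in I^c}$, $i\in I$, are independent, and their second moments sum to at most $M\Gamma$. Conditionally on $X_i$, the quantity $|y_i|^2$ is a sum of independent variables in $[0,4]$ with total mean at most $M$. So $\mathbb Ee^{|y_i|^2/4}\le e^{M/2}$, and $\mathbb E\max_i|y_i|^2\le C\ell$. A second application of (11) bounds the expected squared norm of the block by $C\ell^2$. This proves (10).

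The full sum $U=\sigma^\top\mathbf B\sigma$ has mean $(1-\frac1n)\langle f,B_1f\rangle$. By Hoeffding's variance formula, its variance is at most $4M\|B_1f\|^2+2M^2\Lambda^2$. Removing the indices in $S$ decreases it by
$$
2\sum_{i\in S}\sigma_i\Big(D_i^1+\big(1-\tfrac1n\big)(B_1f)(X_i)\Big)-\sigma_S^\top\mathbf B\,\sigma_S.
$$
By (9), (10) and Markov's inequality for $\sum_i(B_1f)(X_i)^2$, the absolute value of this is at most $C\big(R\ell+\sqrt R\,\|B_1f\|\big)$, simultaneously for all $S$. Chebyshev's inequality for $U$ completes the proof. ∎

### A.3 Proof of the upper bounds

We return to a general space $\mathcal X$.

**Proposition 8.** *For $n\ge2$ and $R\ge1$, there is a set $\mathcal N$ of labelled samples, determined by the labels and by the cells of a finite partition, such that the following hold whenever $m\le M$.*

*(i) If $f=0$, the sample belongs to $\mathcal N$ with probability at least $9/10$.*

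*(ii) If $\mathrm{Disc}(f)>C\big(\rho_{\rm L}(n,R)+\kappa\rho_{\rm G}(n,R\ell_n)\big)$, then with probability at least $9/10$ the sample is at Hamming distance more than $R$ from $\mathcal N$.*

*The constant $C$ depends only on $M$.*

**Proof.** *Reduction to a finite space.* If $\rho_{\rm L}(n,R)=0$, then $\mathrm{Disc}$ vanishes and there is nothing to prove. Otherwise, Bochner integrability gives a finite partition $\mathcal P$ with
$$
\int\big\|\varphi-\mathbb E[\varphi\mid\mathcal P]\big\|_{\mathcal B}\,d\mu\le\rho_{\rm L}(n,R)/M.
$$
Replacing each $X_i$ by its cell replaces $f$ by $\mathbb E[f\mid\mathcal P]$. This changes $\mathrm{Disc}(f)$ by at most $\rho_{\rm L}(n,R)$. Restricting to $\mathcal P$-measurable functions does not increase $\rho_{\rm L}$ or $\rho_{\rm G}$. We may therefore assume that $\mathcal X$ is finite.

*The null set.* Let $\mathcal N$ be the set of samples satisfying (a)–(d) with $f=0$ and $y_0=0$. These conditions do not involve $m$, so (i) holds.

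Now fix $(m,f)$. Let $v_0$ minimise $|\Psi(f-v)|$ over $v\in32M\mathcal V$, and put $y_0=\Psi(f-v_0)$. Suppose that a sample $z'$ satisfies (a)–(d) for $(f,y_0)$, and that it agrees with some $z\in\mathcal N$ outside a set $S$ with $|S|\le R$. We show that $\mathrm{Disc}(f)$ is then at most the threshold in (ii). By Lemma 7, this proves (ii). Quantities computed from $z'$ carry a prime.

*The positive definite part.* By (a), we can write
$$
\sum_{i\in S}\sigma_i\psi_i=\Psi v+e,\qquad\sum_{i\in S}\sigma_i'\psi_i'=\Psi v'+e'.
$$
Since the samples agree outside $S$,
$$
\Delta:=W-W'=y+e-e',\qquad\text{where }y=\Psi(f-v'+v).
$$
The choice of $v_0$ gives $|y_0|\le|y|\le|\Delta|+C\sqrt\Lambda$.

By (c), we have $|W|^2-|W'|^2\le C\Lambda+R$. Hence
$$
|\Delta|^2=|W|^2-|W'|^2-2\,W'\cdot\Delta\le C\Lambda+2|W'\cdot y|+2|W'\cdot e'|+2|W'\cdot e|.
$$
We bound the three inner products in turn.

- Since $y=y_0+\Psi(v_0-v'+v)$, properties (b) and (c) give $|W'\cdot y|\le C\sqrt\Lambda\,|y_0|+C\Lambda$.
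- Since $e'=\sum_{i\in S}\sigma_i'\psi_i'-\Psi v'$, property (b) gives $|W'\cdot e'|\le C\Lambda$.
- The same argument applied to $z$ gives $|W\cdot e|\le C\Lambda$. Thus $|W'\cdot e|\le|W\cdot e|+|\Delta||e|\le C\Lambda+C\sqrt\Lambda\,|\Delta|$.

Altogether $|\Delta|^2\le C\Lambda+C\sqrt\Lambda\,|\Delta|$, so $|\Delta|\le C\sqrt\Lambda$. It follows that
$$
\langle f-v_0,B_2(f-v_0)\rangle=|y_0|^2\le C\Lambda.\tag{12}
$$

*The part of small norm.* We have $\|v_0\|^2\le\|v_0\|_\infty\int|v_0|\,d\nu\le CR$. By (8) and (12),
$$
\|B_1f\|\le|y_0|+\|v_0\|\le C\sqrt\Lambda.
$$
The sum in (d) is the same for $z$ and $z'$. Applying (d) to both samples gives $|\langle f,B_1f\rangle|\le C\Lambda$. Therefore
$$
\langle f-v_0,B_1(f-v_0)\rangle\le|\langle f,B_1f\rangle|+2\|B_1f\|\,\|v_0\|+\|v_0\|^2\le C\Lambda.\tag{13}
$$

*Conclusion.* Apply (7) to $f-v_0$, whose sup norm is at most $33M$. By (8), (12) and (13), we obtain $\mathrm{Disc}(f-v_0)\le C\kappa\rho_{\rm G}(n,\Lambda)$. Moreover $\mathrm{Disc}(v_0)\le32M\rho_{\rm L}(n,R)$. The triangle inequality concludes. ∎

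**Proof of Theorem 2.** *Labelled samples.* Draw independent fair signs $\sigma_i$ and construct $X_i$ as follows.

- For two-sample testing, take the $i$-th point of the first sample if $\sigma_i=1$, and of the second otherwise.
- For goodness-of-fit testing, take the $i$-th observation if $\sigma_i=1$, and a fresh draw from $\mu$ otherwise.
- For independence testing, take observation $2i-1$ if $\sigma_i=1$. Otherwise combine its first coordinate with the second coordinate of observation $2i$.

This gives at least $\lfloor N/2\rfloor$ i.i.d. labelled points, with $m\le M^2$ and with signed density equal to half the departure. Each observation affects at most one labelled point. It therefore suffices to build a valid test for labelled points, and to average it over this auxiliary randomness.

*Blocks.* Let $\eta=\min\{\alpha,\beta\}/2$ and $R=\lceil2\tau+\tau/\eta\rceil$. Form $K=\lceil C_\eta\log(eJ)\rceil$ blocks of $n=\lfloor N/(2K)\rfloor$ labelled points.

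Suppose that $n<2$. Then $N<4K$, and every departure has $\mathrm{Disc}_j(f)\le M^2N\rho_{{\rm L},j}(N,\tau)$. For large $C$, no alternative meets the condition of the theorem, and we take $T=0$.

Otherwise $N\le4Kn$. Let $\mathcal N_j$ be given by Proposition 8 for $\mathrm{Disc}_j$, with $M^2$ in place of $M$. Let $\mathcal N$ be the set of datasets such that, for every $j$, at least two thirds of the blocks belong to $\mathcal N_j$. By Hoeffding's inequality and a union bound, $\mathcal N$ has probability at least $1-\eta$ under the null, provided $C_\eta$ is large.

Under an alternative as in the theorem, (3) shows that Proposition 8(ii) applies for some $j$. With probability at least $1-\eta$, two thirds of the blocks are then at distance more than $R$ from $\mathcal N_j$. Any two sets containing two thirds of the blocks intersect, so the dataset is at distance more than $R$ from $\mathcal N$.

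*The test.* Define
$$
T(z)=\eta+(1-2\eta)\min\Big\{1,\ \frac\eta\tau\big(d_{\rm H}(z,\mathcal N)-\tau\big)_+\Big\}.
$$
It takes values in $[\eta,1-\eta]$. Between neighbouring datasets it changes by at most $\eta/\tau\le\eta(\varepsilon+\delta)$. Hence $T(z)\le(1+\varepsilon)T(z')+\delta$, and likewise for $1-T$, so the test is private.

After $r\le\tau$ corruptions, a dataset of $\mathcal N$ has $T=\eta$, and a dataset at distance more than $R$ from $\mathcal N$ has $T=1-\eta$. Both errors are thus at most $2\eta$. ∎

### A.4 Proof of the lower bound

**Reduction to stable tests.** We use the null density $1$ and alternatives $1+f$, where $\Pi f=f$ and $\|f\|_\infty\le1/2$. These are legitimate in all three frameworks, with departure $\pm f$. In the two-sample case, we give the first sample density $1$ and integrate it out.

Call $T:\mathcal X^N\to[0,1]$ *stable* if it changes by at most $1/\tau$ between neighbouring datasets. Every valid test yields a stable test whose errors, in the absence of corruption, are no larger:

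- If $\tau=1$, every test is stable.
- If $\tau=1/(\varepsilon+\delta)$, privacy gives $T(z)-T(z')\le1-e^{-\varepsilon}+\delta\le1/\tau$.
- If $\tau=r$, use $\sup_{z'}\{T(z')-d_{\rm H}(z,z')/r\}$. It is stable, and it lies between $T(z)$ and $\sup_{d_{\rm H}(z,z')\le r}T(z')$.

Fix a stable $T$, and let $P(f)$ be its expectation under $N$ draws from the density $1+f$. We have $P(0)\le1/10$, and $P(f)\ge9/10$ for each detected alternative.

**Localised alternatives.** Coupling the observations one by one gives
$$
\|f\|_1\le\tau/N\quad\Longrightarrow\quad P(f)-P(0)\le\frac{N\|f\|_1}{2\tau}\le\frac12.\tag{14}
$$
Such an $f$ is not detected. Taking $f=\Pi v/8$, with $v$ as in the definition of $\rho_{\rm L}$, yields $\rho^\star\ge\rho_{\rm L}(N,\tau)/8$.

**Gaussian alternatives.** We first bound the second derivative of $P$. For a finite sum $A=\sum_lu_l\otimes u_l$ of bounded functions with mean zero, let $P''_f[A]=\sum_l\partial_t^2P(f+tu_l)\big|_{t=0}$.

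**Lemma 9.** *If $\int f\,d\mu=0$ and $\|f\|_\infty\le1/2$, then $|P''_f[A]|\le12\,\mathrm{cost}_{N,\tau}(A)$.*

**Proof.** Let $q=1+f\ge1/2$. Differentiating the product density gives
$$
P''_f[A]=\mathbb E_q\Big[T\sum_{i\ne j}\frac{A(X_i,X_j)}{q(X_i)q(X_j)}\Big].
$$
The right side is linear in $A$, and takes the same value at $A_3$ and $A_3^\top$. Take a decomposition as in (2), and centre each piece in both variables under $\mu$. This leaves $A$ unchanged and multiplies each norm by at most $4$.

For $A_1$, the sum is a degenerate U-statistic with second moment at most $8N^2\|A_1\|_2^2$. Since $|T|\le1$, its contribution is at most $3N\|A_1\|_2$.

For $F\in\{A_2,A_3\}$, put $Y_i=\sum_{j\ne i}F(X_i,X_j)/(q(X_i)q(X_j))$. Then $\mathbb E_q[Y_i\mid(X_j)_{j\ne i}]=0$. In $\mathbb E_q[TY_i]$, we may thus replace $T$ by $T-\mathbb E_q[T\mid(X_j)_{j\ne i}]$, whose absolute value is at most $1/\tau$. Moreover,
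$$
\mathbb E_q|Y_i|=\int\mathbb E_q\Big|\sum_{j\ne i}\frac{F(x,X_j)}{q(X_j)}\Big|\,d\mu(x)\le\int\min\Big\{N\|F(x,\cdot)\|_1,\ \sqrt{2N}\,\|F(x,\cdot)\|_2\Big\}\,d\mu(x).
$$
Sum over $i$, using the first bound for $A_2$ and the second for $A_3$ and $A_3^\top$. ∎

A Gaussian process is unbounded, so we replace it by a bounded martingale.

**Lemma 10.** *Let $u_c$ be finitely many bounded functions with $\Pi u_c=u_c$, and let $a_c\in\mathbb R^D$ satisfy $|a_c|\le1$. Suppose that, for all coefficients $b_c\in[-2,2]$,*
$$
\Big\|\sum_cb_cu_c\Big\|_\infty\le\frac12,\qquad\mathrm{cost}_{N,\tau}\Big(\sum_{c,c'}(a_c\cdot a_{c'})\,b_cb_{c'}\,u_c\otimes u_{c'}\Big)\le\frac1{24}.
$$
*Let $\mathsf W$ be a standard Brownian motion in $\mathbb R^D$, and set*
$$
Y_c(t)=e^{t|a_c|^2/2}\sin(a_c\cdot\mathsf W_t),\qquad f_t=\sum_cY_c(t)\,u_c.
$$
*Then, for each $t\le1$, the probability that $f_t$ is an alternative detected by $T$ is less than $2/5$.*

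**Proof.** On $[0,1]$, each $Y_c$ is a martingale bounded by $\sqrt e<2$. Their brackets are $d\langle Y_c,Y_{c'}\rangle_t=(a_c\cdot a_{c'})\,b_cb_{c'}\,dt$, where $b_c=e^{t|a_c|^2/2}\cos(a_c\cdot\mathsf W_t)\in[-2,2]$.

The function $P(f_t)$ is a polynomial in the $Y_c(t)$. Itô's formula and Lemma 9 give
$$
\mathbb EP(f_t)\le P(0)+\frac12\cdot\frac{12}{24}\le0.35.
$$
Detection with probability $2/5$ would force $\mathbb EP(f_t)\ge0.36$. ∎

**End of the proof of Theorem 1.** Write $\rho=\rho_{\rm G}(N,\tau)$, and assume $\rho>0$. Choose an admissible covariance $A$ whose Gaussian process satisfies $\mathbb E\,\mathrm{Disc}(g)^2\ge\rho^2/2$. On the cells $c,c'$ of its partition, write $A=a_c\cdot a_{c'}$ with $|a_c|\le1$.

Let $u_c=\Pi\mathbf 1_c/40$. The first hypothesis of Lemma 10 holds because $8/40\le1/2$. By monotonicity and (6), the cost in the second is at most $16\cdot4/1600\le1/24$.

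Let $Y_t=\sum_cY_c(t)\mathbf 1_c$ and $g_t=\sum_c(a_c\cdot\mathsf W_t)\mathbf 1_c$. Since $\varphi$ is centred, $\mathrm{Disc}(f_t)=\mathrm{Disc}(Y_t)/40$. Direct Gaussian computations give
$$
\mathbb E\,Y_t(x)Y_t(y)=\sinh\big(tA(x,y)\big),\qquad\mathbb E\,Y_t(x)g_t(y)=tA(x,y).
$$
The process $Y_t-g_t$ thus has second moment $\sinh(tA)-tA$, which is entrywise at most $t^3|A|$ in absolute value. By monotonicity of the cost and Lemma 5,
$$
\mathbb E\,\mathrm{Disc}(Y_t-g_t)^2\le\kappa^2t^3\rho^2.
$$

The median of the norm of a centred Gaussian vector is at least an absolute constant times its root mean square (Ledoux and Talagrand, 1991, Section 3.1). So there is an absolute $c_0\in(0,1]$ such that $\mathrm{Disc}(g_t)\ge c_0\sqrt t\,\rho$ with probability at least $1/2$.

Take $t=c_0/(7\kappa)$. By Markov's inequality, the event $\mathrm{Disc}(Y_t-g_t)>c_0\sqrt t\,\rho/2$ has probability at most $4/49<1/10$. Hence
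$$
\mathrm{Disc}(f_t)\ge c_0\sqrt t\,\rho/80
$$
with probability at least $2/5$. By Lemma 10, some alternative with this separation is not detected. Therefore $\rho^\star\ge c\,\kappa^{-1/2}\rho_{\rm G}(N,\tau)$. ∎

### A.5 Proof of Corollary 3

Let $\vartheta=\tanh(1/d)\asymp1/d$. We have
$$
k(x,y)=e^{-1}e^{x\cdot y/d}=c_d\prod_i(1+\vartheta x_iy_i),\qquad c_d\asymp1.
$$
The centred kernel $\bar k=k-c_d$ has eigenvalue $c_d\vartheta^{|S|}$ on the Walsh function indexed by $S\ne\emptyset$. It also satisfies $|\bar k(x,y)|\lesssim(1+|x\cdot y|)/d$, so its rows have $L^2$ and $L^3$ norms $\lesssim d^{-1/2}$.

**Gaussian term.** For an admissible $A$, we have $\iint\bar kA\le\|\bar k\|_{\rm op}\int A(x,x)\,d\mu\lesssim1/d$.

Next, split $\bar k$ according to whether $|\bar k|\le\sqrt{N/d}$. The large part has $L^1$ norm at most $(d/N)\|\bar k\|_3^3\lesssim1/(N\sqrt d)$, and $|A|\le1$. To the small part we apply Hölder's inequality, as in (4). This gives
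$$
\rho_{\rm G}(N,\tau)^2\lesssim\min\Big\{\frac1d,\ \frac{1+\tau/\sqrt N}{N\sqrt d}\Big\}.
$$
Conversely, the covariance $A(x,y)=a\,x\cdot y/d$ is admissible for $a=\min\{1,\sqrt d\max\{1/N,\tau/N^{3/2}\}\}$. It has $\iint\bar kA\asymp a/d$, which matches the bound.

**Localised term.** Let $u=\tau/N\in[1/N,1]$. The choice $v(x)=ux_1$ gives $\rho_{\rm L}\gtrsim u/\sqrt d$.

Conversely, let $\|v\|_\infty\le1$ and $\|v\|_1\le u$. Bonami's hypercontractive inequality (O'Donnell, 2014, Chapter 9), with parameter $\vartheta_0=1/\ell_N$, gives
$$
\sum_S\vartheta_0^{|S|}\,\widehat v(S)^2\le\|v\|_{1+\vartheta_0}^2\le u^{2/(1+\vartheta_0)}\le e^2u^2.
$$
If $\vartheta\le\vartheta_0$, this yields $\mathrm{Disc}(v)^2\lesssim(\vartheta/\vartheta_0)u^2\lesssim\ell_Nu^2/d$. Otherwise $d\lesssim\ell_N$, and the same bound follows from $\mathrm{Disc}(v)^2\lesssim u^2$. Theorem 1 and (3) conclude. ∎

### A.6 Proof of Corollary 4

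**Upper bound.** Let $w_h$ be the function whose Fourier transform is the indicator of $[-1/h,1/h]^d$. Take $\varphi(x)=w_h(\cdot-x)\in L^2(\mathbb R^d)$, with kernel $k(x,y)=w_h(x-y)$. Then
$$
\|k\|_\infty\le h^{-d},\qquad\sup_x\|k(x,\cdot)\|_2\le h^{-d/2},\qquad\|k\|_{\rm op}\le1.
$$
By Plancherel's theorem and (5), we have $\mathrm{Disc}(f)^2\ge\|f\|_2^2-h^{2s}$.

Let $\tau'=\tau\ell_N$, and choose $h$ with $h^s\asymp\rho_s(\tau')$. Then (4) gives
$$
\rho_{\rm G}(N,\tau')^2\lesssim\frac{h^{-d/2}}N+\frac{\tau'h^{-d}}{N^2}+\frac{\tau'h^{-d/2}}{N^{3/2}}\lesssim h^{2s},\qquad
\rho_{\rm L}(N,\tau)^2\le\min\Big\{\frac{\tau^2h^{-d}}{N^2},\frac\tau N\Big\}\lesssim h^{2s}.
$$
Theorem 2 with $J=1$ proves the upper bound.

For adaptation, we may assume $\rho_s(\tau')\le1$, since $\|f\|_2\le M^2$ for every departure. We also have $\rho_s(\tau')^{1/s}\ge N^{-2/d}$. It thus suffices to apply Theorem 2 to the dyadic bandwidths in $[N^{-2/d}/2,1]$, of which there are $J\lesssim\ell_N$.

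**Lower bound.** Fix a nonzero function $b$ with $|b|\le1$ that is a product of smooth, mean-zero functions compactly supported in $(0,1)$. For $1/h$ an integer, let $b_c$ be its rescaled copies on the $h^{-d}$ cells of side $h$. They satisfy $\Pi b_c=b_c$ in all three frameworks.

For $f=\sum_cy_cb_c$, we have $\|f\|_2^2\asymp h^d\sum_cy_c^2$. The left side of (5) is $\lesssim h^{-2s}\|f\|_2^2$. This follows from disjointness of the supports for integer $s$, and from Hölder's inequality between the orders $0$ and $\lceil s\rceil$ in general. So (5) holds whenever $\|f\|_2$ is at most a small constant times $h^s$. Below, $\theta>0$ is a small constant.

*First, third and fourth terms of $\rho_s(\tau)$.* Let $h$ be the largest reciprocal of an integer such that $h^s$ is at most the largest of these three terms. Apply Lemma 10 with $u_c=\theta h^sb_c$, orthonormal vectors $a_c$, and $t=1$.

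The kernel in that lemma is at most $4\theta^2h^{2s}$ times the indicator that $x$ and $y$ share a cell. Its cost is therefore at most
$$
4\theta^2h^{2s}\min\Big\{Nh^{d/2},\ \frac{N^2h^d}{\tau},\ \frac{N^{3/2}h^{d/2}}{\tau}\Big\}\le4\theta^2.
$$
The variables $Y_c(1)$ are i.i.d. and bounded, and there is an absolute $c_1>0$ with $\mathbb P(|Y_c(1)|\le c_1)\le1/4$. With probability at least $1/2$, at least half of them exceed $c_1$ in absolute value, and then $\|f_1\|_2\gtrsim h^s$. Condition (5) always holds. Lemma 10 gives $\rho^\star_{L^2}\gtrsim h^s$.

*Second term.* Let $u=\tau/N$.

- If $s\ge d/2$, take $h\asymp u^{2/(2s+d)}$ and the single bump $f=\theta h^{s-d/2}b_c$.
- If $s<d/2$, take $h\asymp u^{1/(2s)}$ with $h\le u^{1/(2s)}$, and let $f$ be $\theta$ times a sum of $\lfloor uh^{-d}\rfloor\ge1$ distinct bumps.

In both cases, $\|f\|_\infty\le1/2$, $\|f\|_1\le u$, condition (5) holds, and $\|f\|_2\asymp h^s$. By (14), this alternative is not detected.

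**The case $s>d/4$.** The second term of $\rho_s$ has exponent $a=\max\{\frac12,\frac{2s}{2s+d}\}$, and $a/2<\frac{2s}{4s+d}$.

For $\tau\le\sqrt N/\ell_N$, the last two terms of $\rho_s(\tau\ell_N)$ are at most $N^{-2s/(4s+d)}$. For the fourth term, this uses $4s\ge d$. At $\tau=\sqrt N/\ell_N$, the second term equals $N^{-a/2}\ell_N^{-a}\gtrsim N^{-2s/(4s+d)}$. Beyond this point it grows in $\tau$ faster than the last two terms. Those two terms can therefore be dropped. ∎
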